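# Most Powerful Tests from Ancillary Independence: A Proof by Nested Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vexler and Landsittel showed that a statistic with a strictly monotonic density ratio is most powerful (MP) if it is independent of an ancillary statistic and the two together determine the data. We prove this theorem with one displayed formula. The alternative is a mixture of versions of the null distribution, each conditioned on the statistic exceeding a cut-off. Optimality then reduces to the bound $\Pr(A\cap B)\le\min\{\Pr(A),\Pr(B)\}$, which nested events attain. The proof uses neither sufficiency nor the Neyman–Pearson lemma, and it does not assume that an MP test exists. It covers randomized tests and all levels, and it gives the maximal power explicitly.

**Keywords:** Ancillary statistics, Independence, Layer-cake representation, Most powerful tests

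## 1 Introduction

An ancillary statistic cannot distinguish two hypotheses by itself, but it can help to identify a statistic that distinguishes them optimally. The main theorem of Vexler and Landsittel [1, Proposition 2], which builds on work of Vexler and Hutson [2], makes this precise. The purpose of this note is to prove that theorem from as little as possible.

A small example contains the whole idea. Let $X_1,\ldots,X_n$ be independent observations with density $e^{-(x-\mu)}I(x>\mu)$, and consider $H_0:\mu=0$ against $H_1:\mu=\mu_1>0$. Write $X_{(1)}=\min_i X_i$. By lack of memory, the alternative is the null distribution conditioned on the event $A=\{X_{(1)}>\mu_1\}$. A rejection region $R$ of size at most $\alpha$ therefore has power

$$
\frac{{\Pr}_0(R\cap A)}{{\Pr}_0(A)}\le\frac{\min\{\alpha,{\Pr}_0(A)\}}{{\Pr}_0(A)} .
$$

The region $\{X_{(1)}>t\}$ of size $\alpha$ either contains $A$ or is contained in it. Hence it attains the bound and is MP.

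Under the assumptions of [1], the only change is that the cut-off is random. The same test is best for every value of the cut-off, so it is best on average.

**Remark 1 (Relation to earlier proofs).** The proof in [1] starts from an MP statistic that is assumed to exist. It matches the sizes of two tests, integrates the pointwise Neyman–Pearson inequality, and converts the two sides into powers by separate calculations. The closest earlier statements are Propositions 2.4 and 3.1 of [2].

The shortest other route known to us is classical. The assumptions make the test statistic sufficient, by one of Basu's theorems [3]; the authors of [1] also point to Kagan [4]. More directly, the ancillary factor cancels from the likelihood ratio. One then quotes the Neyman–Pearson lemma [5]. This leaves the optimization to the lemma: with a constant ancillary statistic, the theorem is itself a case of the lemma. Written out in full, this route again introduces a multiplier and compares two tests pointwise. Tabri [6] has recently given a different proof of the lemma, based on partial matching and complementary slackness.

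Our proof shares one step with [1] and with the classical route, namely writing the joint distribution as a product. After that step it considers a single test, with no multiplier and no matching of thresholds. Its only inequality says that an intersection is no more probable than either of the two events.

**Remark 2 (Origin of the technique).** Writing a positive number as $u=\int_0^\infty I(u>s)\,ds$ is the layer-cake representation. Bounding each layer by a minimum is the standard proof of the Hardy–Littlewood rearrangement inequality, a close relative of the bathtub principle; see Lieb and Loss [7, Theorems 1.13, 1.14 and 3.4]. We claim no novelty for this device or for its kinship with the Neyman–Pearson problem. Our contribution is its use to obtain a direct proof of the theorem of [1].

Section 2 fixes the terminology. Section 3 states the theorem and an extension, and gives two examples. Section 4 concludes. The proofs are in the Appendix and use no outside result except Tonelli's theorem, which allows the order of integration of a nonnegative measurable function to be exchanged for $\sigma$-finite measures.

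## 2 Notation and preliminaries

Let $D$ denote the data, and let ${\Pr}_k$ denote probability under the simple hypothesis $H_k$, $k\in\{0,1\}$. The densities $f_0^S,f_1^S$ of a statistic $S$ are taken with respect to a common $\sigma$-finite measure $\lambda$, such as Lebesgue or counting measure. A statistic $V$, with values in any measurable space, is *ancillary* if it has the same distribution $\nu$ under both hypotheses.

We identify a test with its rejection event $R$. Its size is ${\Pr}_0(R)$ and its power is ${\Pr}_1(R)$. This includes randomized tests. A rule that rejects with probability $\varphi(D)$ is the event $\{U\le\varphi(D)\}$, where $U$ is uniform on $(0,1)$ and independent of $D$. We adjoin $U$ to both $D$ and $V$, which preserves every assumption made below.

A *threshold test* based on a real statistic $T_N$ is an event $R$ with

$$
\{T_N>t\}\subseteq R\subseteq\{T_N\ge t\}\quad\text{for some } t\in[-\infty,\infty].
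$$

Such tests exist with every size $\alpha\in[0,1]$. For $0<\alpha<1$, take $t$ to be a null $(1-\alpha)$-quantile of $T_N$ and break ties with $U$. For $\alpha=0$ or $1$, take $t=\infty$ or $-\infty$. We call $T_N$ *MP* if each of its threshold tests has at least the power of every test whose size is no larger.

As in the proof in [1], rejection is for large values of $L(T_N)$, where $L$ is the monotonic function introduced below. When $L$ decreases, this means small values of $T_N$. In that case we replace $T_N$ by $-T_N$ and $L(t)$ by $L(-t)$. Thus $L$ may always be taken to be increasing.

## 3 Ancillarity and test optimality: results and examples

Throughout this section, $V$ is ancillary. The first result is Proposition 2 of [1], together with a formula for the maximal power.

**Proposition 1.** *Let $T_N$ be a real statistic such that*

* *(a) the map $D\mapsto(T_N,V)$ is injective and its inverse is measurable;*
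* *(b) $T_N$ and $V$ are independent under $H_0$ and under $H_1$;*
* *(c) for some strictly monotonic function $L>0$, the statistic $Y=L(T_N)$ satisfies $f_1^Y(u)=u\,f_0^Y(u)$.*

*Then $T_N$ is MP. For each $\alpha\in[0,1]$, the greatest power of a test of size at most $\alpha$ is*

$$
\beta(\alpha)=\int_0^\infty\min\{\alpha,{\Pr}_0(Y>s)\}\,ds .
$$

**Remark 3.** The equality in formula (1) of the Appendix says that ${\Pr}_1$ is a mixture of the conditional distributions ${\Pr}_0(\,\cdot\mid Y>s)$, with mixing density ${\Pr}_0(Y>s)$, $s>0$. This is the random cut-off mentioned in Section 1.

**Remark 4.** Threshold tests do not depend on $L$. If (a)–(c) hold, with $L$ increasing, for every member of a composite alternative, then these tests are uniformly most powerful.

The same argument applies to vector-valued statistics and to density ratios that vanish or have flat parts.

**Proposition 2.** *Let the statistic $M$ be independent of $V$ under both hypotheses, and let $T_N=T_N(M)$ be real. Suppose that $f_1^M(m)=L(T_N(m))\,f_0^M(m)$ for some nondecreasing $L\ge0$. Then, within the class of tests of the form $\{(M,V)\in B\}$, every threshold test based on $T_N$ is most powerful at its size. In particular, $T_N$ is MP if $D$ is a measurable function of $(M,V)$.*

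This contains the vector-valued extension in [1, Remark 4]. With $M=T_N$, it also contains the comparison result [1, Proposition 1]. Indeed, for strictly increasing $L$ the statistics $T_N$ and $L(T_N)$ generate the same events, so (c) is equivalent to $f_1^{T_N}=L\,f_0^{T_N}$ almost everywhere.

**Example 1 (Tests of a normal mean).** Let $X_1,\ldots,X_n$ be independent $N(\mu,1)$ observations, and test $\mu=0$ against $\mu=\mu_1>0$. Take $T_N=n^{1/2}\bar X_n$ and $V=(X_i-\bar X_n)_{i\le n}$. The residual vector $V$ is ancillary and independent of $T_N$, and the pair determines the sample. Condition (c) holds with $L(t)=\exp(\theta t-\theta^2/2)$, where $\theta=n^{1/2}\mu_1$. Hence $T_N$ is MP.

For $0<\alpha<1$, put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Substituting $s=L(t)$ and integrating by parts recovers the familiar power:

$$
\beta(\alpha)=\alpha L(z)+\int_z^\infty\{1-\Phi(t)\}L'(t)\,dt=\int_z^\infty L(t)\,d\Phi(t)=1-\Phi(z-\theta).
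$$

**Example 2 (Tests of an exponential location).** Return to the model of Section 1. Take $M=T_N=X_{(1)}$ and $V=(X_i-X_{(1)})_{i\le n}$, which together determine the sample. Shifts leave $V$ unchanged, so $V$ is ancillary. Conditioning on $X_{(1)}>t$ only shifts the distribution of the sample, so $V$ is independent of $X_{(1)}$.

Since $X_{(1)}$ has density $ne^{-n(t-\mu)}I(t>\mu)$, its density ratio is

$$
L(t)=e^{n\mu_1}I(t>\mu_1).
$$

This step function corrects the strictly increasing expression given in [1, Example 5]. The model therefore falls outside Proposition 1. Proposition 2 applies, and it confirms the conclusion in [1] that $X_{(1)}$ is MP.

## 4 Conclusion

Under the assumptions of Vexler and Landsittel, the alternative arises from the null distribution by conditioning on upper tails of the test statistic and averaging. A threshold test is nested with all of these tails, which is why it is optimal. The argument needs no density for the data or for the ancillary statistic. The converse results and the nonparametric applications in [1] are separate matters and have not been considered here.

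## Appendix

### Proof of Proposition 1

The inverse of $L$ is monotonic, hence measurable. By (a), every test therefore has the form $R=\{(Y,V)\in B\}$ with $B$ measurable. By (b) and ancillarity, $(Y,V)$ has distribution $f_k^Y(u)\,\lambda(du)\,\nu(dv)$ under $H_k$. By (c), $f_1^Y(u)=\int_0^\infty I(u>s)f_0^Y(u)\,ds$ for $u>0$. Integrating over $B$ and exchanging the integrals gives, whenever ${\Pr}_0(R)\le\alpha$,

$$
{\Pr}_1(R)=\int_0^\infty{\Pr}_0\bigl(R\cap\{Y>s\}\bigr)\,ds\;\le\;\int_0^\infty\min\{\alpha,{\Pr}_0(Y>s)\}\,ds. \tag{1}
$$

Since $L$ increases, for any $s$ and $t$ the event $\{Y>s\}$ either contains $\{T_N\ge t\}$ or is contained in $\{T_N>t\}$. A threshold test of size $\alpha$ is thus nested with every $\{Y>s\}$, so it gives equality in (1). $\square$

### Proof of Proposition 2

Put $Y=L(T_N(M))$. Under $H_k$, the pair $(M,V)$ has distribution $f_k^M(m)\,\lambda(dm)\,\nu(dv)$, and

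$$
f_1^M(m)=\int_0^\infty I\{L(T_N(m))>s\}\,f_0^M(m)\,ds .
$$

Integrating over $B$ gives (1) for every test $R=\{(M,V)\in B\}$ of size at most $\alpha$. The nesting argument above requires only that $L$ be nondecreasing, so the threshold tests of size $\alpha$ in this class give equality. If $D$ is a measurable function of $(M,V)$, the class contains all tests. $\square$
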